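# A sharp margin threshold for k-means clustering with same-cluster queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering has margin $\gamma$ if, for each cluster, the points outside it are more than $\gamma$ times as far from its centroid as the points inside it. Ashtiani, Kushagra and Ben-David studied Euclidean $k$-means under the promise that the optimum has a margin. They proved that the problem is NP-hard for $\gamma\le\sqrt{3.4}\approx1.84$ and solvable in polynomial time for $\gamma\ge3$.

We close this gap. Let $\gamma_*=2.8171\ldots$ be the positive root of $\gamma^4-2\gamma^3-4\gamma-7$. For every $\gamma<\gamma_*$ the problem is NP-hard, even in the plane. For every $\gamma\ge\gamma_*$ it is solvable in polynomial time, in any dimension.

We also determine how many same-cluster queries make the hard range tractable. In each fixed dimension $d\ge2$ and for each $1<\gamma<\gamma_*$, a polynomial-time algorithm can succeed with $O(k)$ queries. It cannot succeed with $O(k^{1-\eta})$ queries for any $\eta>0$, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The previous lower bound was logarithmic, and the previous upper bound was $O(k^2\log k+k\log n)$.

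## 1 Introduction

Minimizing the $k$-means objective is NP-hard, and two remedies are common. One is to assume that the optimal clusters are well separated. The other is to let the algorithm consult an expert. We would like to know how much separation makes the expert unnecessary, and how much of the expert's time is needed when the separation is smaller.

Ashtiani et al. [4] gave a framework for both questions. Separation is measured by the margin $\gamma$, and the expert is an oracle that says whether two points lie in the same optimal cluster. They showed that single linkage with dynamic programming succeeds without queries when $\gamma\ge3$. For center-based clustering in general metrics with unrestricted centers, the constant $3$ is tight. For Euclidean $k$-means, their hardness result reaches only $\sqrt{3.4}$. Their bounds on the number of queries are exponentially far apart in $k$.

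Our starting point is an argument of Kushagra, Ben-David and Ilyas [15] for a promise version of correlation clustering. They transmit choices along chains of overlapping candidate clusters, each of which can be tiled in two ways. The chains keep the instance within the promise, and a clustering meets an a priori lower bound on the cost exactly when it solves a covering problem. Their reduction has linear size, so simulating all answers of the oracle gives a linear lower bound on the number of queries.

We build such chains in Euclidean space. A straight chain of equally spaced points permits every margin below $3$, so the margin is limited only by the junctions where chains meet. An equilateral junction permits every margin below $\gamma_*$. We then prove that no junction can do better. At margin $\gamma_*$, the candidate clusters of every point set overlap only along paths and cycles, and this leads to a polynomial-time algorithm.

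| | Ashtiani et al. [4] | This paper |
|---|---|---|
| NP-hard | $\gamma\le\sqrt{3.4}$ | $\gamma<\gamma_*$, in the plane |
| Polynomial time, no queries | $\gamma\ge3$ | $\gamma\ge\gamma_*$, any dimension |
| Too few queries in the hard range | $O(\log k+\log n)$, if $\mathrm P\ne\mathrm{NP}$ | $O(k^{1-\eta})$, in the plane, if $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ |
| Enough queries | $O(k^2\log k+k\log n)$ | $O(k)$, if $d$ is fixed or $\gamma>1+\sqrt2$ |

### 1.1 Related Work

The closest work is [4], whose full version contains the results for $\gamma\ge3$ and for general metrics. Thresholds for the related notions of center proximity and perturbation resilience are studied in [3, 5, 8]. Deshpande et al. [10] consider center proximity for Euclidean $k$-means. The usual polynomial-time approach places the optimal clusters in a tree and finds the best pruning [5, 7]. Below margin $3$, candidate clusters can overlap without being nested, so no tree contains them all.

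Enumerating the answers of an oracle already appears in [4]. Ailon et al. [1] combined it with the Exponential Time Hypothesis (ETH) to show that approximating $k$-means without a margin needs $k/\mathrm{polylog}\,k$ queries. Recent running-time lower bounds for $k$-means without a margin are given in [6, 14]. Bressan et al. [9] recover clusters under a more general, ellipsoidal margin. Their query bound is superlinear in $k$ and grows with $n$.

Chains of equally spaced points were used by Mahajan et al. [17] to prove that planar $k$-means is NP-hard. Our cost analysis uses prices, as in the dual of the facility location linear program. The halving argument in Theorem 9 follows those used for selective sets and bounded query classes [2, 16].

### 1.2 Outline

Section 2 gives the definitions. Section 3 proves hardness below $\gamma_*$, first without an oracle and then with one. Section 4 gives the algorithm for $\gamma\ge\gamma_*$. Section 5 gives the algorithm with $O(k)$ queries, and Section 6 concludes. Two geometric proofs and the standard results that we use are in the appendices.

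## 2 Preliminaries

Let $X\subset\mathbb R^d$ be a set of $n$ points. Inputs to algorithms have rational coordinates. For a nonempty $S\subseteq X$, let $\mu(S)$ be its centroid, and put
$$r(S)=\max_{x\in S}\|x-\mu(S)\|,\qquad \mathrm{cost}(S)=\sum_{x\in S}\|x-\mu(S)\|^2 .$$
We use the standard identities
$$\mathrm{cost}(S)=\frac1{|S|}\sum_{\{x,x'\}\subseteq S}\|x-x'\|^2,\tag{1}$$
$$\sum_{x\in S}\|y-x\|^2=\mathrm{cost}(S)+|S|\,\|y-\mu(S)\|^2.\tag{2}$$
A $k$-clustering is a partition of $X$ into $k$ nonempty sets. Its cost is the sum of their costs.

**Definition 1 (Margin [4]).** Let $\gamma>1$. A nonempty set $A\subseteq X$ is *$\gamma$-isolated* if $\|y-\mu(A)\|>\gamma\,r(A)$ for all $y\in X\setminus A$. A clustering has *margin $\gamma$* if all its clusters are $\gamma$-isolated.

**Definition 2 (Same-cluster oracle [4]).** Given $x,y\in X$, the oracle for a clustering $\mathcal C^*$ says whether $x$ and $y$ lie in the same cluster of $\mathcal C^*$.

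Singletons are always isolated. If $A$ is $\gamma$-isolated and $B\not\subseteq A$, then the triangle inequality at a point of $B\setminus A$ gives
$$\|\mu(A)-\mu(B)\|>\gamma\,r(A)-r(B).\tag{3}$$
The equation defining $\gamma_*$ can be written as
$$\gamma_*^2(\gamma_*-1)^2=\gamma_*^2+4\gamma_*+7.\tag{4}$$

The next lemma uses the sampling argument of Inaba et al. [13].

**Lemma 3.** *Fix an algebraic number $\gamma>1$. The $\gamma$-isolated subsets of $X$ can be listed in polynomial time.*

*Proof.* Let $s=\lceil4/(\gamma-1)^2\rceil$, and let $A$ be isolated with radius $r$. The mean of $s$ independent uniform points of $A$ has expected squared distance at most $r^2/s$ from $\mu(A)$. So some such mean $z$ is within $(\gamma-1)r/2$ of $\mu(A)$. The points of $A$ are within $(\gamma+1)r/2$ of $z$, and all other points are farther away. Hence $A$ is a prefix of $X$ sorted by distance from $z$. We test all $n^{s+1}$ such candidates. Each test compares rational numbers with the fixed algebraic number $\gamma^2$. ∎

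## 3 Margin k-means

**Definition 4 (Margin $k$-means, $\mathrm{MKM}(\gamma)$).** The input is $(X,k)$, with the promise that some optimal $k$-clustering $\mathcal C^*$ has margin $\gamma$. The task is to output an optimal $k$-clustering. A *query algorithm* may also use the oracle for $\mathcal C^*$.

The output need not be $\mathcal C^*$ itself. Queries therefore serve only to save computation.

### 3.1 MKM is NP-hard below the threshold

**Theorem 5.** *Fix $1<\gamma<\gamma_*$. Given $X\subset\mathbb Q^2$, $k$ and $B$, it is NP-hard to decide whether some $k$-clustering has cost at most $B$. This holds even on instances in which every optimal $k$-clustering has margin $\gamma$.*

We reduce from vertex cover in cubic graphs. Write $\tau(G)$ for the minimum size of a vertex cover of $G$. Put
$$\ell=\gamma_*-1\approx1.817,\qquad \Delta=\gamma_*^2+\gamma_*+1\approx11.75 .$$

Given a cubic graph $G$, form a graph $H$ as follows. Replace each vertex by a triangle. Replace each edge by a path of positive even length, called a *wire*, joining corners of the two triangles. Each corner is an end of exactly one wire. The edges of a wire are its *steps*. Number the vertices of a wire $0,1,\ldots,2m$, and call them *even* or *odd* accordingly. All corners are even.

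For $0<\xi\le1$, a *$\xi$-layout* of $G$ is a placement $X$ of the vertices of such a graph $H$ in which

- the sides of the triangles have squared length $3$;
- the steps have squared length $\ell^2$;
- all non-adjacent pairs have squared distance at least $\Delta-\xi$.

A subset of $X$ is *legal* if it is a triangle, a step, or a single odd point. A clustering is legal if all its clusters are. Let $\mathrm{odd}(X)$ be the number of odd points.

**Lemma 6.** *Fix $\xi$. A cubic planar graph on $v$ vertices has a $\xi$-layout in the plane with $\mathrm{poly}(v)$ points. Any cubic graph on $v$ vertices has a $\xi$-layout in $\mathbb R^{3v+1}$ with $O(v)$ points. In both cases the coordinates are polynomially bounded and can be computed to $b$ bits in time $\mathrm{poly}(v,b)$.*

The proof is in Appendix A. The wires leave each triangle almost radially and then bend gently.

**Lemma 7.** *In a $\xi$-layout, every legal set $S$ and every $y\notin S$ satisfy $\|y-\mu(S)\|^2\ge\gamma_*^2\,r(S)^2-\xi$.*

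*Proof.* The claim is trivial for singletons. A triangle has radius $1$ and cost $3$. The point $y$ is adjacent to at most one of its corners, and only by a step. By (2),
$$\|y-\mu(S)\|^2\ge\frac{\ell^2+2\Delta}{3}-1-\xi=\gamma_*^2-\xi .$$
A step has radius $\ell/2$ and cost $\ell^2/2$. The point $y$ is adjacent to at most one of its ends, and adjacent points have squared distance at least $3$. By (2) and (4),
$$\|y-\mu(S)\|^2\ge\frac{3+\Delta}{2}-\frac{\ell^2}{4}-\xi=\frac{\gamma_*^2+4\gamma_*+7}{4}-\xi=\gamma_*^2\,\frac{\ell^2}{4}-\xi .\qquad∎$$

Given $\gamma<\gamma_*$, we fix $\xi$ so small that all legal sets are $\gamma'$-isolated for a constant $\gamma'>\gamma$. From now on, a layout means a $\xi$-layout.

We next show that legal clusterings are optimal among all clusterings. Let
$$\beta=\ell^2-3\approx0.302,\qquad f=\ell^2/2+\beta\approx1.953 .$$
Give each even point the price $\pi(x)=\ell^2/2$ and each odd point the price $\pi(x)=f$. Write $\pi(S)=\sum_{x\in S}\pi(x)$.

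**Lemma 8.** *Let $X$ be a layout of $G$.*

*(a) Every legal $k$-clustering costs exactly $\pi(X)-fk$. Every other $k$-clustering costs at least $\pi(X)-fk+\beta/2$.*

*(b) The triangles used by a legal clustering form a vertex cover $U$ of $G$, and the clustering has $\mathrm{odd}(X)+|U|$ clusters. Every vertex cover arises in this way.*

*Proof.* (a) Define $\mathrm{slack}(S)=\mathrm{cost}(S)+f-\pi(S)$. The cost of a $k$-clustering is $\pi(X)-fk$ plus the sum of the slacks of its clusters. By (1),
$$|S|\,\mathrm{slack}(S)=\sum_{\{x,y\}\subseteq S}\big(\|x-y\|^2-\pi(x)-\pi(y)\big)+\sum_{x\in S}\big(f-\pi(x)\big).$$
In the first sum, each side and each step contributes exactly $-\beta$. Each non-adjacent pair contributes at least $\Delta-1-2f>5$. In the second sum, an even point contributes $\beta$ and an odd point contributes $0$.

Thus triangles, steps and odd singletons have slack $0$. The remaining cliques of $H$ are the even singletons, with slack $\beta$, and the sides, with slack $\beta/2$.

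Suppose that $S$ is not a clique. Since $H$ has maximum degree $3$, the set $S$ spans at most $3|S|/2$ edges. It also contains at least $|S|/4$ non-adjacent pairs. This is clear if $|S|\le4$, and otherwise every point has a non-neighbour in $S$. Hence $\mathrm{slack}(S)\ge5/4-3\beta/2>\beta/2$.

(b) A wire with $2m$ steps has $m+1$ even points and $m$ odd points. Each even point outside the used triangles must be paired with an odd point of its wire. So at least one end of each wire lies in a used triangle, and $U$ is a vertex cover. Each cluster other than a triangle contains exactly one odd point, which gives the count.

Conversely, let $U$ be a vertex cover, and use its triangles. Number each wire so that point $2m$ lies in a used triangle, and take the steps $\{0,1\},\ldots,\{2m-2,2m-1\}$. If point $0$ also lies in a used triangle, replace $\{0,1\}$ by $\{1\}$. ∎

**Rounding.** Suppose that each point of a polynomially bounded layout moves by a sufficiently small inverse polynomial amount. Then the legal sets remain $\gamma$-isolated, and the cost of every clustering changes by less than $\beta/8$. So, *if a legal $k$-clustering exists, every optimal $k$-clustering of the moved points is legal and has margin $\gamma$.* In particular, we may round the coordinates to rationals.

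*Proof of Theorem 5.* Let $G$ be a cubic planar graph on $v$ vertices. It is NP-hard to decide whether $\tau(G)\le t$ (Lemma 19). Let $G'$ consist of $v$ disjoint copies of $K_4$. Its vertex covers have all sizes from $3v$ to $4v$. Place planar layouts $X$ of $G$ and $X'$ of $G'$ side by side, at distance at least $4$. Together they form a layout of the disjoint union. Set
$$k=\mathrm{odd}(X)+\mathrm{odd}(X')+4v .$$
By Lemma 8(b), a legal $k$-clustering with $u$ triangles in $X$ exists exactly when $\tau(G)\le u\le v$.

Dilate $X'$ by $\sqrt{1+\delta}$, where $\delta$ is a small inverse polynomial. By Lemma 8(a), applied to each part, such a clustering now costs
$$\pi(X)-f\big(\mathrm{odd}(X)+u\big)+(1+\delta)\Big(\pi(X')-f\big(\mathrm{odd}(X')+4v-u\big)\Big)=T+\delta fu,$$
where $T$ does not depend on $u$. Round the coordinates so finely that all costs change by less than $\delta/2$.

By the rounding observation, every optimal $k$-clustering is legal and has margin $\gamma$. The optimal cost is within $\delta/2$ of $T+\delta f\tau(G)$. Take a rational $B$ within $\delta/4$ of $T+\delta f(t+\frac12)$. Since $f/2>3/4$, the optimal cost is at most $B$ if and only if $\tau(G)\le t$. ∎

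### 3.2 Hardness of MKM with an oracle

We give two ways of simulating the oracle. The first works in the plane and needs no exponential-time assumption.

**Theorem 9.** *Fix $1<\gamma<\gamma_*$ and $0<\eta<1$. Suppose that a randomized polynomial-time algorithm solves $\mathrm{MKM}(\gamma)$ with probability at least $2/3$, using $O(k^{1-\eta})$ queries, on planar instances with $n\le3k$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Let $\mathcal G$ be the set of cubic planar graphs on the vertex set $\{1,\ldots,v\}$, so $|\mathcal G|\le2^{v^2}$. Their layouts have at most $P=\mathrm{poly}(v)$ points and fit in a square of side $P$. Choose $N=\mathrm{poly}(v)$ so that the algorithm makes at most $N/6$ queries whenever $k\le NP$.

For $G\in\mathcal G$, let $X(G)$ be its layout, rounded finely enough for a union of $N$ layouts. Let $k(G)=\mathrm{odd}(X(G))+\tau(G)$, and fix an optimal $k(G)$-clustering $\mathcal C(G)$ of $X(G)$.

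Given $G_1,\ldots,G_N$, translate the sets $X(G_j)$ into a row of squares at distance $4$ from each other, and put $k=\sum_jk(G_j)$. Every optimal $k$-clustering of the union is legal. In particular, $n\le3k$. A legal clustering has at least $k(G_j)$ clusters in part $j$, so a legal $k$-clustering has exactly that many. It follows that $\bigcup_j\mathcal C(G_j)$ is optimal, and we take it as $\mathcal C^*$. It also follows that every optimal clustering yields a minimum vertex cover of each $G_j$.

Let $\mathcal G'\subseteq\mathcal G$ be nonempty. Draw $G_1,\ldots,G_N$ independently and uniformly from $\mathcal G'$, and draw an independent uniform index $i$. With probability at least $2/3-1/6=1/2$, the algorithm succeeds and makes no query with both points in part $i$. By averaging, we can fix $i$, the random bits and the graphs $G_j$ for $j\ne i$ so that this event holds for at least half of the choices $G_i=G\in\mathcal G'$.

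Store these fixed objects as advice, together with $\mathcal C(G_j)$ for $j\ne i$. On input $G$, try every possible value of $\tau(G)$, and run the algorithm within its time bound. Answer a query inside a part $j\ne i$ from $\mathcal C(G_j)$, and answer every other query with "no". For at least half of $\mathcal G'$, the run with the correct value agrees with the true run and yields a minimum vertex cover of $G$.

Start with $\mathcal G'=\mathcal G$, remove the graphs that are handled, and repeat. After $v^2+1$ rounds no graph remains. Running all these simulations and returning the smallest vertex cover found solves an NP-hard problem with polynomial advice. ∎

The second simulation is the one used in [15].

**Theorem 10.** *Fix $1<\gamma<\gamma_*$, and let $q$ be nondecreasing. Suppose that a deterministic polynomial-time algorithm solves $\mathrm{MKM}(\gamma)$ in arbitrary dimension with at most $q(k)$ queries. Then 3-SAT with $m$ clauses can be decided in time $2^{q(O(m))}\mathrm{poly}(m)$, given the value of the query bound.*

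*Proof.* Lemma 19 gives a cubic graph $G$ on $v=O(m)$ vertices and a number $t\le v$ such that the formula is satisfiable exactly when $\tau(G)\le t$. Take a rounded layout $X$ with $O(m)$ points, and put $k=\mathrm{odd}(X)+t$. Run the algorithm, within its time and query bounds, on each of the $2^{q(k)}$ sequences of answers. Accept if some run outputs a legal $k$-clustering.

If the formula is satisfiable, then all optimal clusterings are legal, the promise holds, and the true sequence of answers leads to acceptance. If it is not, no legal $k$-clustering exists. ∎

ETH asserts that 3-SAT needs time $2^{\Omega(m)}$. Under ETH, taking $q(k)=\epsilon k+O(1)$ for small $\epsilon$ rules out $o(k)$ queries. None of our other results depends on ETH.

## 4 Margin k-means at the threshold

We now show that the construction of Section 3 cannot be improved.

**Theorem 11.** *There is a deterministic polynomial-time algorithm that, given $X\subset\mathbb Q^d$ and $k$, finds a cheapest $k$-clustering with margin $\gamma_*$, or reports that none exists. Hence $\mathrm{MKM}(\gamma)$ is solvable in polynomial time without queries for every $\gamma\ge\gamma_*$.*

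Throughout this section, $\gamma=\gamma_*$.

### 4.1 How isolated sets cross

Two sets *cross* if they intersect and neither contains the other. Let $A$ and $B$ be isolated sets that cross. Both have positive radius, and $\|\mu(A)-\mu(B)\|\le r(A)+r(B)$. Applying (3) in both directions gives
$$\|\mu(A)-\mu(B)\|>(\gamma-1)\max\{r(A),r(B)\},\qquad r(B)>\frac{\gamma-1}{2}\,r(A).\tag{5}$$

**Lemma 12.** *If $A'\subsetneq A$ are isolated, then no isolated set crosses both.*

*Proof.* Take $y\in A\setminus A'$. Both $y$ and $\mu(A')$ are within $r(A)$ of $\mu(A)$, so $\gamma\,r(A')<2r(A)$. If an isolated set crossed both, two applications of (5) would give $r(A')>\frac{(\gamma-1)^2}{4}r(A)$. Then $\gamma(\gamma-1)^2<8$, whereas $\gamma_*(\gamma_*-1)^2>9$. ∎

**Lemma 13.** *Three pairwise crossing isolated sets have no common point.*

*Proof.* Suppose that the origin is a common point. Among any three vectors there are two, $a$ and $b$, with $\langle a,b\rangle\ge-\frac12\|a\|\|b\|$. So two of the sets, $A$ and $B$, satisfy
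$$\|\mu(A)-\mu(B)\|^2\le r(A)^2+r(A)r(B)+r(B)^2\le3\max\{r(A),r(B)\}^2 .$$
This contradicts (5), because $(\gamma_*-1)^2>3$. ∎

The next lemma is the only step of the algorithm's analysis that needs the exact value of $\gamma_*$.

**Lemma 14.** *An isolated set is crossed by at most two isolated sets.*

*Proof.* Suppose that distinct isolated sets $B_1,B_2,B_3$ cross $A$. Scale so that $r(A)=1$. By Lemma 12, no two of the $B_i$ are nested. By Lemma 13, no two of them then share a point of $A$. Choose $x_i\in A\cap B_i$, so that $x_j\notin B_i$ for $j\ne i$.

Let $S=\{x_1,x_2,x_3\}$. Applying (2) with $y=\mu(A)$ gives $\mathrm{cost}(S)\le3$. So some point of $S$, say $x_1$, is within distance $1$ of $\mu(S)$. Put $b=\mu(B_1)$, $r=r(B_1)$ and $t=\|x_1-b\|\le r$. Since $B_1$ is isolated, (2) gives
$$2\gamma^2r^2<\|x_2-b\|^2+\|x_3-b\|^2=\mathrm{cost}(S)+3\|b-\mu(S)\|^2-t^2 .$$
The right side is at most
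$$3+3(1+t)^2-t^2=6+6t+2t^2\le6+6r+2r^2.$$
By (5), $r>(\gamma-1)/2$. Therefore
$$\gamma^2<1+\frac3r+\frac3{r^2}<1+\frac6{\gamma-1}+\frac{12}{(\gamma-1)^2}=\frac{\gamma^2+4\gamma+7}{(\gamma-1)^2}.$$
This contradicts (4). ∎

### 4.2 Finding the cheapest clustering

Isolation always refers to the whole of $X$. For $Y\subseteq X$ and $0\le j\le k$, let $F_Y(j)$ be the least cost of a partition of $Y$ into $j$ isolated sets, or $\infty$ if there is none. We combine such tables by
$$(F\otimes F')(j)=\min_{0\le i\le j}\big(F(i)+F'(j-i)\big).$$
Let $[A]$ be the table that equals $\mathrm{cost}(A)$ at $j=1$ and $\infty$ elsewhere.

> **Algorithm 1: Computing $F_Y$**
>
> 1. If $|Y|=1$, return $[Y]$.
> 2. Let $\mathcal M$ consist of the inclusion-maximal sets among the isolated proper subsets of $Y$.
> 3. Divide $Y$ into *cells*, putting two points in the same cell if they lie in the same members of $\mathcal M$. Recursively compute $F_Z$ for each cell $Z$.
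> 4. Over all families $I\subseteq\mathcal M$ of pairwise disjoint sets, compute the entrywise minimum of
> $$\bigotimes_{A\in I}[A]\ \otimes\bigotimes_{Z\text{ not covered by }I}F_Z .$$
> 5. If $Y$ is isolated, take the entrywise minimum with $[Y]$. Return the result.

*Proof of Theorem 11.* List the isolated sets by Lemma 3, and run Algorithm 1 on $X$.

For correctness, consider an isolated set $S\subsetneq Y$ that is not in $\mathcal M$. Then $S\subsetneq A$ for some $A\in\mathcal M$. Any other $B\in\mathcal M$ that meets $S$ crosses $A$. By Lemma 12, $B$ does not cross $S$. Since $B\not\subseteq S$, we get $S\subseteq B$. So $S$ lies within one cell. A partition of $Y$ into isolated proper subsets therefore consists of a disjoint family $I\subseteq\mathcal M$ and a partition of each uncovered cell into isolated sets. Step 4 minimizes over these choices, and Step 5 accounts for the partition $\{Y\}$.

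For the running time, note that $\mathcal M$ covers $Y$, because singletons are isolated. So the cells partition $Y$ into proper subsets, and there are fewer than $2n$ calls in total.

It remains to implement Step 4. Join two members of $\mathcal M$ if they intersect. Such members cross, so by Lemma 14 this graph is a disjoint union of paths and cycles. By Lemma 13, each cell is either the private part of one vertex or the intersection of two adjacent vertices. Thus each factor in Step 4, and each disjointness constraint, depends on one vertex or on two adjacent vertices.

We sweep along each path, keeping two tables according to whether the current vertex is in $I$. On a cycle we do this twice, once for each choice at the first vertex. We then combine the components by $\otimes$. This takes $O(|\mathcal M|)$ operations on tables. Back-pointers give a clustering that attains $F_X(k)$. ∎

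## 5 Query complexity of MKM

The following theorem matches Theorem 9 up to a factor $k^\eta$, for every $\eta>0$. For $1+\sqrt2<\gamma<\gamma_*$, it matches the ETH bound from Theorem 10 up to a constant factor.

**Theorem 15.** *Fix $\gamma>1$. Suppose that $d$ is fixed or that $\gamma>1+\sqrt2$. There is a deterministic polynomial-time algorithm that recovers any clustering $\mathcal C^*$ with margin $\gamma$ using $O(k)$ same-cluster queries, where $k=|\mathcal C^*|$.*

The algorithm does not need to know $k$, and $\mathcal C^*$ need not be optimal. After decreasing $\gamma$ slightly, we may assume that it is rational. We use a packing bound, proved in Appendix B.

**Lemma 16.** *Under the assumptions of Theorem 15, there is a constant $K$ with the following property. Every closed ball of radius $\rho>0$ meets at most $K$ isolated sets whose radius lies in $[\rho,2\rho]$.*

> **Algorithm 2: Recovering $\mathcal C^*$**
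>
> List the isolated sets, all initially unmarked, and set $Y=X$. While $Y$ contains an unmarked isolated set of positive radius, do the following.
>
> 1. Choose such a set $A$ of largest radius $r$. Choose $x,x'\in A$ with $\|x-x'\|\ge r$, and query them.
> 2. If the answer is "no", mark $A$.
> 3. If the answer is "yes", list the isolated sets that contain $x$ and have radius in $[r/2,r]$. While two remain, query $x$ with a point of their symmetric difference, and discard the sets that contradict the answer. Output the remaining set and remove its points from $Y$.
>
> Finally, output the remaining points of $Y$ as singletons.

*Proof of Theorem 15.* The pair in Step 1 exists because $\mu(A)$ lies in the convex hull of $A$. A cluster of $\mathcal C^*$ is never marked. Assume inductively that $Y$ is a union of clusters. Then every cluster inside $Y$ has radius at most $r$.

After a "yes", the cluster of $x$ also contains $x'$, so its radius is at least $r/2$. It is therefore on the list in Step 3, and Lemma 16 shows that it is identified with fewer than $K$ further queries. When the loop ends, all remaining clusters are singletons. So the algorithm is correct, and the rounds with a "yes" use at most $Kk$ queries. It remains to show that $O(k)$ sets are marked.

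Let $A$ be marked, with radius $r$. Let $C\ni x$ and $C'\ni x'$ be the two clusters, with centroids $\mu$ and $\mu'$. Both have radius at most $r$. By (3),
$$\|\mu-\mu'\|>(\gamma-1)\max\{r(C),r(C')\}.$$
Also $r\le\|x-x'\|\le\|\mu-\mu'\|+r(C)+r(C')$ and $\|x-x'\|\le2r$. With $\kappa=(\gamma-1)/(\gamma+1)$, these inequalities give
$$\kappa r\le\|\mu-\mu'\|\le4r.\tag{6}$$

*Case 1: one of the two clusters, say $C$, has radius at least $r/4$.* Then $A$ meets the ball of radius $r(C)$ about $\mu$, and $r\in[r(C),4r(C)]$. By Lemma 16, each cluster accounts for at most $2K$ such sets.

*Case 2: both clusters have radius less than $r/4$.* Fix a farthest-first ordering [12] $z_1,\ldots,z_k$ of the centroids of $\mathcal C^*$. Let $\delta_i$ be the distance from $z_i$ to its nearest predecessor, with $\delta_1=\infty$. For every $\theta>0$, each centroid is within $\theta$ of some $z_i$ with $\delta_i>\theta$.

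Let $s$ be the integer with $2^s\le r<2^{s+1}$, and take $\theta=\kappa2^{s-2}$. Choose such points for $\mu$ and for $\mu'$. By (6), they are distinct and at distance at most $4r+2\theta<2^{s+4}$. So the later of the two, $z_i$, satisfies
$$\kappa2^{s-2}<\delta_i<2^{s+4}.$$
One of $x,x'$ is within $r/4+\theta<2^s$ of $z_i$. Charge $A$ to the pair $(i,s)$. By Lemma 16, each pair is charged at most $K$ times. For each $i$, at most $7+\log_2(1/\kappa)$ values of $s$ are possible. So this case also accounts for $O(k)$ sets. ∎

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, Euclidean $k$-means with margin $\gamma$ is solvable in polynomial time exactly when $\gamma\ge\gamma_*$. The threshold is the same in the plane and in unbounded dimension, and it is strictly smaller than the value $3$ for general metrics.

Below the threshold, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, the optimal exponent of $k$ in the number of queries is $1$. This holds in every fixed dimension $d\ge2$, and in unbounded dimension when $\gamma>1+\sqrt2$. We have not determined the exponent when the dimension is unbounded and $1<\gamma\le1+\sqrt2$. Our lower bounds apply there, but Theorem 15 does not.

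## A Constructing layouts

*Proof of Lemma 6.* We first draw $G$ with its edges as internally disjoint polygonal paths. For an absolute constant $c>0$, the drawing will have three properties.

1. The three segments at each vertex meet at angles of $120^\circ$.
2. Each path turns by at most $30^\circ$ between consecutive segments.
3. Segment lengths lie in $[c,1/c]$, and segments without a common endpoint are at distance at least $c$.

To *round* a turn of at most $120^\circ$, cut both segments at distance $1/10$ from the bend. Join the cut points by four equal chords of the circular arc tangent to the two segments there. Every resulting turn is at most $30^\circ$.

*The planar drawing.* Take the grid drawing of Theorem 18, with unit grid edges as segments, and round its right-angle bends. After a rigid motion, a vertex is at the origin and its edges leave east, west and north. Move it to $(0,1/(10\sqrt3))$, and join it to $(\pm1/10,0)$ in place of the initial horizontal pieces. This gives properties 1 and 2. All changes occur within $1/10$ of a grid point and create no intersections. Up to congruence, there are finitely many pairs of segments within distance $1$ of each other. This gives property 3.

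*The drawing of linear size.* Give each vertex $w$ its own three coordinates. Let $e_w$ be the unit vector in the first. In the other two, choose unit vectors $u_{w,e}$ at angles of $120^\circ$, one for each edge $e$ at $w$. Draw $e=ww'$ through the points
$$e_w,\qquad e_w+u_{w,e},\qquad e_{w'}+u_{w',e},\qquad e_{w'} .$$
Both turns are $120^\circ$, and we round them. Away from its first and last segments, this path has nonzero coordinates in exactly the blocks of $w$ and $w'$. So different paths are internally disjoint. Any two segments involve at most four blocks, and there are again finitely many pairs up to congruence. This gives property 3. The drawing has $O(v)$ segments. We add one spare coordinate for the next step.

*Placing the points.* Scale either drawing by a large constant $\sigma$. Below, $o(1)$ refers to $\sigma\to\infty$ and is uniform in $G$. At each vertex, place a corner on each of the three segments at distance $1$ from the vertex, and shorten the segments to end at the corners. The corners form a triangle with squared side length $3$.

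For a segment of length $D$, let $L=\lceil D/(2\ell)\rceil$. Replace the segment by the two legs, each of length $L\ell$, of a possibly degenerate isosceles triangle with that base. In the second drawing, raise the apex along the spare coordinate. Place points along the legs at spacing $\ell$. This gives $2L$ steps, so every wire has an even number of steps. The height of the triangle is at most $\sqrt{\ell(D+\ell)}=O(\sqrt\sigma)$. Hence each step makes an angle $o(1)$ with its segment.

Consider two non-adjacent points. There are three cases.

- They come from segments with no common endpoint in the drawing. Then their distance is at least $c\sigma-O(\sqrt\sigma)$.
- They come from one segment, or from consecutive segments of one path. At least two steps lie between them, all within $15^\circ+o(1)$ of one direction. Their squared distance is at least $(2\ell\cos15^\circ)^2-o(1)$, and $(2\ell\cos15^\circ)^2>12.3>\Delta$.
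- They come from two segments at the same vertex, at positions $i$ and $j$ counted from the corners, with $i+j\ge1$. Put $a=1+i\ell$ and $b=1+j\ell$. Their squared distance is at least $(1-o(1))(a^2+ab+b^2)\ge(1-o(1))\Delta$.

So a sufficiently large constant $\sigma$ gives a $\xi$-layout with $O(1)$ points per segment. Only finitely many values of $D$ and $L$ occur. Each coordinate is obtained from integers and fixed algebraic numbers by a bounded number of arithmetic operations and square roots. It can therefore be approximated as claimed. ∎

## B Packing isolated sets

*Proof of Lemma 16.* Choose $\epsilon>0$ so that $g=(1-\epsilon)\gamma$ exceeds $1$, and also exceeds $1+\sqrt2$ if $\gamma$ does. Cover $[\rho,2\rho]$ by $O(1/\epsilon)$ intervals $[(1-\epsilon)R,R]$ with $R\ge\rho$. It suffices to bound the number $m$ of isolated sets $A_1,\ldots,A_m$ that meet the ball and have radius in one such interval.

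Let $a_i=\mu(A_i)$. Of two distinct sets, one is not contained in the other. So (3) gives $\|a_i-a_j\|>(g-1)R$ for $i\ne j$. All the $a_i$ lie within $2R$ of the center of the ball. If $d$ is fixed, comparing volumes bounds $m$.

Now suppose that $g>1+\sqrt2$. Two independent, identically distributed points in a ball of radius $R$ have expected squared distance at most $2R^2$. If a point lies in $h\ge1$ of the sets, apply this to their centroids to get $(1-1/h)(g-1)^2\le2$. Hence $h$ is at most a constant $K_1$.

Choose a point $x_i\in A_i$ in the ball for each $i$, and let $\bar x$ be the mean of these points. Let $i$ and $j$ be independent uniform indices. We have $\mathbb E\|x_i-\bar x\|^2\le R^2$ and $\|a_i-x_i\|\le R$, so
$$\mathbb E\|x_j-a_i\|^2=\mathbb E\|x_j-\bar x\|^2+\mathbb E\|a_i-\bar x\|^2\le R^2+(2R)^2=5R^2 .$$
With probability at least $1-K_1/m$ we have $x_j\notin A_i$, and then $\|x_j-a_i\|>gR$. Thus $(1-K_1/m)g^2\le5$. Since $g^2>5$, this bounds $m$. ∎

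## C Technical lemmas and theorems

**Theorem 17 (Garey and Johnson [11]).** *Vertex cover is NP-complete on planar graphs of maximum degree $3$.*

**Theorem 18 (Tamassia and Tollis [18]).** *A planar graph of maximum degree at most $4$ can be drawn in polynomial time on an integer grid of polynomial size, with its vertices at distinct grid points and its edges as internally disjoint grid paths.*

**Lemma 19 (Standard).** *Vertex cover is NP-hard on cubic planar graphs. Also, 3-SAT with $m$ clauses reduces in polynomial time to vertex cover on a cubic graph with $O(m)$ vertices.*

*Proof.* For a variable with $j$ occurrences, take a cycle of length $2j$, or an edge if $j=1$. Label its vertices alternately by the two literals. For each clause take a triangle, and join each corner to its own cycle vertex carrying the corresponding literal. The graph has $9m$ vertices and maximum degree $3$. A cover of size $5m$ must take alternate vertices of every cycle and two corners of every triangle. Such a cover exists exactly when the formula is satisfiable.

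To make a graph of maximum degree $3$ cubic, attach one gadget for each missing edge at a vertex. The gadget is $K_4$ with one edge subdivided, and it is attached by an edge to the subdividing vertex. It has a minimum vertex cover of size $3$ that contains this vertex. So each attachment raises $\tau$ by exactly $3$, and it preserves planarity. Applying this to the graph above and to the graphs of Theorem 17 proves both claims. ∎
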